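\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\begin{document}

\title{A Polylogarithmic Bound on Saddle Point Escaping in Deep Low-Rank Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deep matrix factorization (DMF) trained from small weights builds its output one rank at a time, which makes it a standard model of implicit regularization. The price is a long plateau before each new rank. Cao et al.\ studied RMSProp with a periodically enlarged learning rate and stated a bound of $O(R\tau^{-5})$ iterations for fitting a rank-$R$ matrix to accuracy $\tau$. We change only the normalization of the enlarged step and prove the bound $O(R\log^2(1/\tau))$ for all sufficiently small $\tau$, from a small Gaussian initialization. The result covers every depth $L\ge3$, all widths at least $R$, and all targets, including those with repeated singular values. The iterates make exactly $R$ stages of saddle point escaping and pass within $\tau$ of a best rank-$k$ approximation for every $k\le R$. No noise, penalty or assumption on the trajectory is used. With bounded learning rates, the same path needs $\Omega(\tau^{-(L-2)/L})$ iterations.
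\end{abstract}

\section{Introduction}

\IEEEPARstart{N}{eural} networks with more parameters than data often generalize without an explicit penalty. A common explanation is implicit regularization: the training algorithm itself prefers simple solutions. Deep matrix factorization (DMF) is a basic model of this effect \cite{Saxe,AroraDMF}. A matrix is written as a product of $L$ trainable factors, and the factors start at a small scale $\beta$. The loss then falls in steps, and each step raises the effective rank of the product by one.

For continuous gradient dynamics, Saxe et al.\ \cite{Saxe} derived these steps for weights aligned with the target. Li et al.\ \cite{Li} and Jacot et al.\ \cite{Jacot} proposed that the flow from small weights moves from saddle to saddle. The first escape was analyzed in \cite{Li,Jacot,KumarA,KumarB}. For $L\ge3$ the saddles involved have no direction of negative curvature, and leaving the origin already takes time of order $\beta^{2-L}$. A smaller initialization therefore gives a sharper low-rank bias but much slower training.

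For discrete gradient dynamics, incremental learning is well understood at depth two \cite{Gidel,Jiang,Jin}. At larger depth it has been proved for multiples of the identity as initialization \cite{Chou,Wang}. Linear convergence is known under a deficiency margin \cite{AroraConv} and for wide networks with standard initialization \cite{DuHu}, but those trajectories stay away from the low-rank saddles. From small Gaussian weights, Luo et al.\ \cite{Luo} obtained a time polynomial in $1/\beta$. They assume $L=4$, equal target singular values and a balancing penalty, and for real weights their success probability is close to $1/2$. Gusev et al.\ \cite{Gusev} note that general convergence from vanishing Gaussian initialization is not established for $L\ge3$. At depth two, orthogonalized updates remove the plateaus, but they grow all singular values together \cite{Ma,Rhee}.

Our starting point is the landscape analysis of Cao et al.\ \cite{Cao}. They call a plateau together with the following decline a \emph{saddle point escaping} (SPE) stage, and conjecture that a rank-$R$ target is reached after $R$ such stages. Following \cite{Daneshmand,Staib}, they periodically enlarge the learning rate of RMSProp. Their Theorem~1 states that accuracy $\tau$ is reached with probability $1-\delta$ in
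\begin{equation}\label{eq:old}
O\big(R\,L^{16}M^{14L-12}\delta^{-4}\tau^{-5}\big)
\end{equation}
iterations. Here $M$ is an assumed bound on the weights along the trajectory, and we have omitted constants of the loss and of an idealized preconditioner.

In this work, we give the enlarged step its own normalization and reduce \eqref{eq:old} to
\begin{equation}\label{eq:new}
T=O\Big(R\cdot\frac{L}{\sigma_R^{3/2}\Delta}\cdot\log^2\frac1\tau\Big).
\end{equation}
Here $\sigma_R$ and $\Delta$ are the smallest nonzero singular value and the smallest nonzero singular value gap of the target, and the implied constant is absolute. We also prove that there are exactly $R$ stages. To our knowledge, this is the first bound polylogarithmic in $1/\beta$ for DMF of depth at least three from small random initialization. It shows that the low-rank bias can be kept without polynomially long plateaus.

The algorithm differs from that of \cite{Cao} in one line, and the initialization scale is chosen according to $\tau$. Like the theorem of \cite{Cao}, ours concerns a fully observed target and sufficiently small $\tau$. We do not quantify how small: the threshold depends on $\delta$, the architecture and the target.

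The closest technique is that of Davis, Drusvyatskiy and Jiang \cite{Davis}. They alternate many short steps with one long Polyak step and obtain a local $O(\log^2(1/\tau))$ rate near minimizers with fourth-order growth. From them we take the idea of splitting the loss into a stiff part and a flat part. Our normalization uses the exponent of rescaled gradient descent \cite{Wilson}, and we describe the start of a plateau by a homogeneous flow as in \cite{Jacot,KumarA}. The additional difficulty here is global. A long step can be far larger than the weights that are needed in later stages. We must show that these weights survive, and that they are in general position at every saddle.

Section II fixes the model. Section III gives the algorithm, the main theorem and four lemmas. Section IV compares the result with bounded learning rates, and Section V concludes. All proofs are in the Appendix.

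\section{Preliminaries and Model}

For a matrix, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\sigma_i(\cdot)$ is the $i$th singular value, taken to be zero beyond the rank. For a tuple $b=(b_1,\dots,b_L)$ of matrices, $\|b\|$ is the Euclidean norm of all entries and $b_{i:j}=b_j\cdots b_i$. An empty product is the identity.

The parameters are $\theta=(W_1,\dots,W_L)$ with $W_l\in\mathbb R^{n_l\times n_{l-1}}$, and $W=W_{1:L}$. For a target $S$ we write $\phi_S(b)=\frac12\|b_{1:L}-S\|_F^2$. The DMF loss is
\[
\phi(\theta)=\phi_{W^*}(\theta)=\ell(W),\qquad \ell(W)=\tfrac12\|W-W^*\|_F^2 .
\]
Throughout, $L\ge3$ and $1\le R=\operatorname{rank}W^*\le\min_l n_l$. After rescaling, the singular values of $W^*$ satisfy $1\ge\sigma_1\ge\dots\ge\sigma_R>\sigma_{R+1}=0$. Put
\[
\Delta=\min\{\sigma_i-\sigma_{i+1}: i\le R,\ \sigma_i>\sigma_{i+1}\},\qquad \mu=\sigma_R\Delta .
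\]
The initialization is $\theta_0=\beta G$, where $G$ has independent standard Gaussian entries. Any other law with a density would do as well.

We consider iterations
\begin{equation}\label{eq:gd}
\theta_{t+1}=\theta_t-h_tg_t,\qquad g_t=\nabla\phi(\theta_t),
\end{equation}
with a scalar rate $h_t$, and write $W(t)$ for the product at time $t$. The full-batch RMSProp of \cite{Cao} uses
\begin{equation}\label{eq:v}
V(t+1)=\alpha V(t)+(1-\alpha)\|g_t\|^2,\qquad v_t=\sqrt{\frac{V(t+1)}{1-\alpha^{t+1}}},\qquad \alpha=0.99 .
\end{equation}
We start from $V(0)=0$. Given a period $K$, step $t$ is \emph{long} if $K$ divides $t$, and \emph{short} otherwise. The update rule of \cite[Algorithm~2]{Cao} is
\begin{equation}\label{eq:oldrule}
h_t=\frac{\eta}{v_t+\varepsilon}\ \text{ at short steps},\qquad h_t=\frac{r_0}{v_t+\varepsilon}\ \text{ at long steps}.
\end{equation}

\begin{definition}
A matrix $W$ is $(\tau,\tau_h)$-\emph{critical} if $\|\nabla\ell(W)\|\le\tau$ and $\nabla^2\ell(W)\succeq-\tau_hI$.
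\end{definition}

This is the goal set in \cite{Cao}. Since $\nabla\ell(W)=W-W^*$ and $\nabla^2\ell=I$, the bound $\|W-W^*\|_F\le\tau$ implies it for every $\tau_h\ge0$.

Orthogonal changes of basis in the spaces $\mathbb R^{n_l}$ commute with all the iterations considered here. We call the bases \emph{adapted} if $W^*$ is diagonal in them, with entries $\sigma_1,\sigma_2,\dots$.

\begin{definition}[$k$-splitting]
In adapted bases, separate the first $k$ coordinates of every space from the others. Then $W^*=D_k\oplus S_k$ with $D_k=\operatorname{diag}(\sigma_1,\dots,\sigma_k)$. We write $\theta=(A,B,Z)$, where $A_l=(W_l)_{11}$, $B_l=(W_l)_{22}$, and $Z$ collects the off-diagonal blocks. We let $\theta^\perp$ consist of $B$ and all blocks of $Z$ except $(W_1)_{12}$ and $(W_L)_{21}$. These are the weights attached to hidden units of index larger than $k$. Finally, $\theta^k$ is the point all of whose layers equal $D_k^{1/L}\oplus0$.
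\end{definition}

\section{Dynamical Analysis with Long Steps}

\subsection{Gradient Dynamics on a Plateau}

Near $\theta^k$, the size $x$ of the next mode roughly obeys $x^+=x+h\sigma_{k+1}x^{L-1}$, and the gradient has size $x^{L-1}$. For $x$ to grow by a constant factor, the rate must be of order $x^{2-L}$. This is the order of $\|g\|^{-p}$, where
\[
p=\frac{L-2}{L-1}.
\]
Such a rate is far above the stability limit of the $k$ modes already learned. The short steps between two long steps restore those modes. This leads to Algorithm~\ref{alg}, which differs from \eqref{eq:oldrule} only in line~4.

\begin{algorithm}[H]
\caption{Full-batch RMSProp with rescaled long steps}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\theta_0$, period $K$, rates $\eta$ and $r$, stabilizers $\varepsilon$ and $\varepsilon_*$
\FOR{$t=0,1,2,\dots$}
\STATE compute $g_t$ and $v_t$ by \eqref{eq:gd} and \eqref{eq:v}
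\IF{$t\bmod K=0$}
\STATE $\theta_{t+1}\gets\theta_t-r\,g_t/(v_t+\varepsilon_*)^{p}$
\ELSE
\STATE $\theta_{t+1}\gets\theta_t-\eta\,g_t/(v_t+\varepsilon)$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Landscape and Convergence Analysis}

For a small accuracy $\tau$, let $\beta$ be the small solution of $\tau=\beta^L\log(1/\beta)$. Put $\Lambda=L\log(1/\beta)$, so that $\Lambda\sim\log(1/\tau)$. The parameters are
\begin{equation}\label{eq:par}
\eta=\frac1{4\sqrt L},\quad \varepsilon=2\sqrt L,\quad r=\frac{L^{p/2-1}}{20},\quad \varepsilon_*=\beta^{L-1}\log\frac1\beta,\quad \frac{200L\Lambda}{\mu}\le K\le\Lambda^2 .
\end{equation}

\begin{theorem}\label{thm:main}
Fix $\kappa>0$. For almost every $G$ and all sufficiently small $\tau$, Algorithm~\ref{alg} with $\theta_0=\beta G$ and parameters \eqref{eq:par} has the following properties. There are times $0=t_0<t_1<\dots<t_R=T$ and best rank-$k$ approximations $W^k$ of $W^*$ in the Frobenius norm such that
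\begin{enumerate}
\item[(a)] $\|W(t_k)-W^k\|_F\le\tau$ for $0\le k\le R$, and in particular $\|W(T)-W^*\|_F\le\tau$;
\item[(b)] $\sigma_{k+1}(W(t))\le\tau$ for $0\le k\le R$ and all $t\le t_k$;
\item[(c)] $\|W(t)-W^{k-1}\|_F\le\kappa$ for $1\le k\le R$ and $t_{k-1}\le t\le t_k-2K$;
\item[(d)] $K\Lambda/4\le t_k-t_{k-1}\le130K\Lambda/\sqrt{\sigma_k}$ for $1\le k\le R$.
\end{enumerate}
With the smallest admissible $K$, the time $T$ satisfies \eqref{eq:new}. For every $\delta>0$ there is $\tau_0>0$ such that, for each $\tau<\tau_0$, these conclusions hold with probability at least $1-\delta$.
\end{theorem}

By (c) and (d), the run consists of exactly $R$ SPE stages, and the decline takes a vanishing fraction of each. Property (b) is the implicit regularization, and it holds at every iterate, including those just after a long step. The algorithm does not use $R$. With $K=\lfloor\Lambda^2\rfloor$ it does not use $\mu$ either, at the cost of one more logarithm.

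The proof rests on four lemmas. The first splits the loss near $\theta^k$ into a stiff part $\psi$ and a flat part $\chi$. Put $\gamma=\mu/(64L)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\begin{lemma}\label{lem:land}
For $0\le k\le R$ there are a ball $\mathcal U_k$ around $\theta^k$ and a smooth splitting $\phi=\psi+\chi$ with $\psi\ge0$ and $\psi(\theta^k)=0$ such that $d=\sqrt\psi$ is Lipschitz and the following hold on $\mathcal U_k$.
\begin{enumerate}
\item[(i)] $d\le1$, $\|\nabla\phi\|\le\varepsilon$ and $\sqrt\mu\,d\le\|\nabla\psi\|\le Cd$. Also, $W$ is within $C(d+\|\theta^\perp\|^L)$ of a best rank-$k$ approximation of $W^*$.
\item[(ii)] $\|\nabla_{\theta^\perp}\psi\|\le Cd\,\|\theta^\perp\|$ and $\|\nabla\chi\|\le C\|\theta^\perp\|^{L-1}$.
\item[(iii)] $\|\nabla_B\psi\|\le Cd\,\|Z\|$ and $\|\nabla\chi-(0,\nabla\phi_{S_k}(B),0)\|\le C\|Z\|(\|Z\|+\|B\|)^{L-1}$.
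\item[(iv)] For $\frac1{16L}\le h\le\frac1{8L}$,
\[
d(\theta-h\nabla\phi(\theta))\le(1-\gamma)d(\theta)+C\min\big\{\|\theta^\perp\|^{L-1},\ \|Z\|(\|Z\|+\|B\|)^{L-1}\big\}.
\]
\end{enumerate}
\end{lemma}

On a plateau, the block $B$ therefore behaves like a small network with target $S_k$. For a target $S\ne0$ with $\sigma=\|S\|$, a small network is described to leading order by
\begin{equation}\label{eq:flow}
\dot b=\nabla f(b),\qquad f(b)=\langle S,b_{1:L}\rangle .
\end{equation}
With $u_0,\dots,u_L$ ranging over unit vectors, define the manifolds
\[
\mathcal N=\{(a_lu_lu_{l-1}^\top)_l: a_l>0\},\qquad \mathcal M=\{(u_lu_{l-1}^\top)_l: Su_0=\sigma u_L\}.
\]
On a conic neighborhood of $\mathcal M$, the nearest-point projection $\pi$ onto $\mathcal N$ is smooth. We put $\nu(b)=b-\pi(b)$, and also
\[
x(b)=\|b\|/\sqrt L,\qquad \hat b=b/x(b),\qquad \rho(b)=\operatorname{dist}(\hat b,\mathcal M).
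\]
Let $\mathcal E$ be the set of pairs $(N,Y)$ with $N=(u_lu_{l-1}^\top)_l\in\mathcal M$, $Y_lu_{l-1}=0$ and $u_l^\top Y_l=0$. Such a $Y$ is a network on the spaces $u_l^\perp$. Its \emph{deflated target} is the restriction of $S$ to a map $u_0^\perp\to u_L^\perp$, which has rank one less than $S$.

\begin{definition}
Every network is \emph{regular} for the zero target. A network is regular for $S\ne0$ if the solution of \eqref{eq:flow} started there blows up in finite time, $(\hat b,\nu(b))$ converges to some $(N,Y)\in\mathcal E$, and $Y$ is regular for its deflated target.
\end{definition}

\begin{lemma}\label{lem:gen}
If all widths are at least $\operatorname{rank}S$, the regular networks form an open set of full measure. For $S\neq0$, the pairs $(N,Y)$ with regular $Y$ form an open subset of $\mathcal E$.
\end{lemma}

The other two lemmas are asymptotic. We fix $G$ and a sequence of admissible pairs $(\beta,K)$ with $\beta\to0$, and we pass to subsequences freely. Times and adapted bases may depend on $\beta$, but constants may not.

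\begin{definition}
The run is \emph{at level $k$} at time $t$ if $K$ divides $t$, if $\|g_i\|\le\varepsilon$ for all $i\le t$, and if in a $k$-splitting
\[
\theta_t\to\theta^k,\qquad Z_t=O(\beta),\qquad d(\theta_t)=O(\beta^L),\qquad B_t/\beta\to G_k,
\]
where $G_k$ is regular for $S_k$.
\end{definition}

For $m=k+1$, let $\theta[a]$ be the point all of whose layers equal $D_k^{1/L}\oplus a\oplus0$. Thus $\theta[0]=\theta^k$ and $\theta[\sigma_m^{1/L}]=\theta^m$.

\begin{lemma}[Plateau]\label{lem:plat}
Let the run be at level $k<R$ at time $t_k$, and put $m=k+1$. Along a subsequence there is a time $t'$ with
\begin{equation}\label{eq:len}
K\Lambda/4\le t'-t_k\le125K\Lambda/\sqrt{\sigma_m}
\end{equation}
such that, in an $m$-splitting,
\begin{equation}\label{eq:exit}
\theta_{t'}\to\theta[a_0],\qquad \theta_{t'}^\perp=O(\beta),\qquad B_{t'}/\beta\to G_m,
\end{equation}
where $0<a_0<\sigma_m^{1/L}$ and $G_m$ is regular for $S_m$. For $t_k\le t\le t'$ we have $\|g_t\|\le\varepsilon$, $\|W(t)-W(t_k)\|_F\le\kappa/2$ and $\sigma_{m+1}(W(t))=O(\beta^L)$. Moreover, $\sum_{t_k\le t<t'}h_t=O(\beta^{2-L})$.
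\end{lemma}

\begin{lemma}[Rapid decline]\label{lem:drop}
Under the conclusions of Lemma~\ref{lem:plat}, let $t_m$ be the multiple of $K$ in $[t'+K,t'+2K)$. Along a subsequence the run is at level $m$ at time $t_m$, and $\sigma_{m+1}(W(t))=O(\beta^L)$ for $t'\le t\le t_m$.
\end{lemma}

Theorem~\ref{thm:main} follows by applying Lemmas~\ref{lem:plat} and~\ref{lem:drop} in turn, $R$ times.

\section{Comparison with Bounded Learning Rates}

The next statement is a form of the familiar slow escape from the origin \cite{Saxe,Shamir,Jacot}. We record it to measure the gain.

\begin{theorem}\label{thm:low}
Consider \eqref{eq:gd} with any rates $h_t\ge0$, and let $M_0=\max_l\|W_l(0)\|>0$. If $\|W(T)-W^*\|\le\sigma_1/2$, then
\[
\sum_{t<T}h_t\ge\frac{M_0^{2-L}-2/\sigma_1}{2(L-2)} .
\]
\end{theorem}

For almost every $G$, an initialization proportional to $G$ satisfies (a) for $k=0$ only if $M_0=O(\tau^{1/L})$. Hence any method with bounded rates needs $\Omega(\tau^{-(L-2)/L})$ iterations to achieve (a), whatever initialization scale it uses. This includes gradient descent with a fixed rate, and the rule \eqref{eq:oldrule} with $\eta/\varepsilon$ and $r_0/\varepsilon$ bounded. Our lemmas also give the exact order for that rule.

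\begin{corollary}\label{cor}
Use the rule \eqref{eq:oldrule} with $r_0=2\eta$ and with $\eta,\varepsilon,K,\beta$ as in Theorem~\ref{thm:main}. For almost every $G$ and all sufficiently small $\tau$, properties (a)--(c) hold with $T=\Theta(\beta^{2-L})$. The implied constants may depend on everything except $\tau$ and $K$.
\end{corollary}

At depth six, the depth used in the experiments of \cite{Cao}, changing line~4 thus lowers the iteration count from order $\beta^{-4}$ to order $\log^2(1/\beta)$. This comparison is asymptotic, and we report no numerical experiments.

\section{Conclusion}

With a rescaled long step, RMSProp fits a rank-$R$ matrix at any depth $L\ge3$ in exactly $R$ SPE stages of $O(\log^2(1/\tau))$ iterations each. It visits a best approximation of every intermediate rank. Bounded learning rates need polynomially many iterations for the same path.

Three questions remain open. One is to quantify $\tau_0$, which calls for a quantitative form of Lemma~\ref{lem:gen}. Another is to treat partially observed targets, where the block symmetry behind Lemma~\ref{lem:land} is lost. The third is whether one of the two logarithms can be removed.

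\appendix

We use three standard results.
\begin{enumerate}
\item[(F1)] Every orbit of the gradient ascent flow of a real-analytic function on a sphere converges to a critical point \cite{Loj}. The starting points whose limit has a positive Hessian eigenvalue form a null set \cite{Bah}.
\item[(F2)] Let $\mathcal E$ be a smooth manifold of equilibria of a smooth vector field. Suppose that at each point of $\mathcal E$ all eigenvalues of the linearization, except for $\dim\mathcal E$ zeros, have negative real part. Then each point of $\mathcal E$ has a neighborhood whose orbits converge to points of $\mathcal E$, and the limit is a $C^1$ function of the starting point \cite{Fenichel,Falconer}.
\item[(F3)] Horn's inequality $\prod_{i\le j}\sigma_i(b_{1:L})\le\prod_l\prod_{i\le j}\sigma_i(b_l)$ holds for every $j$ \cite{Horn}.
\end{enumerate}

We also record what \eqref{eq:par} gives. The number $v_t^2$ is an average of the $\|g_i\|^2$, $i\le t$, with weights proportional to $\alpha^{t-i}$. So $\|g_t\|/10\le v_t\le\max_{i\le t}\|g_i\|$. As long as all gradients so far have norm at most $\varepsilon$, it follows that
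\begin{equation}\label{eq:rates}
\frac1{16L}\le h_t\le\frac1{8L}\ \text{ (short)},\qquad c\le h_t\le\min\Big\{H,\ \frac{L^{p/2}}{2L\|g_t\|^{p}}\Big\}\ \text{ (long)},
\end{equation}
where $H=r\varepsilon_*^{-p}=r\beta^{2-L}/\log^p(1/\beta)$. Furthermore,
\begin{equation}\label{eq:K}
(1-\gamma)^{K/3}\le\beta^L,\qquad \alpha^{K/2}\le\beta^{2L},\qquad (H+K)\beta^{L-2}\to0 .
\end{equation}
We abbreviate $d_t=d(\theta_t)$.

\section*{Proof of Lemma~\ref{lem:land}}

For $k=0$, take $\psi=0$ and $\chi=\phi$. Now let $k\ge1$.

\medskip\noindent\textbf{Part 1: The splitting.}
Near $\theta^k$ we have $\sigma_k(W)>\sigma_{k+1}(W)$. So the rank-$k$ truncation $W_{[k]}$ of the singular value decomposition and its pseudoinverse $W_{[k]}^\dagger$ are smooth in $\theta$. Let $\ell_k$ be the restriction of $\ell$ to the manifold of rank-$k$ matrices, minus its minimum. Define
\[
\psi(\theta)=\ell_k(W_{[k]}),\qquad P_l=W_{1:l}W_{[k]}^\dagger W_{l+1:L}\quad(0\le l\le L),\qquad \tilde B_l=(I-P_l)W_l .
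\]
Direct multiplication gives $P_l^2=P_l$, $\operatorname{tr}P_l=k$ and $P_lW_l=W_lP_{l-1}$. Therefore
\begin{equation}\label{eq:tail}
\tilde B_l=(I-P_l)W_l(I-P_{l-1}),\qquad \tilde B_{1:L}=(I-P_L)W=W-W_{[k]} .
\end{equation}
Since $W_{[k]}$ is orthogonal to $W-W_{[k]}$, we have $\ell(W)=\ell(W_{[k]})+\ell(W-W_{[k]})-\ell(0)$. Hence $\chi=\phi-\psi$ equals $\phi(\tilde B(\theta))$ up to a constant.

\medskip\noindent\textbf{Part 2: The stiff part.}
Near $D_k\oplus0$, the rank-$k$ matrices are parametrized by $F=(F_{11},F_{12},F_{21})$ as
\[
\begin{pmatrix}D_k+F_{11}&F_{12}\\F_{21}&F_{21}(D_k+F_{11})^{-1}F_{12}\end{pmatrix}.
\]
In this chart, $\ell_k=\frac12\|F\|^2-\langle S_k,F_{21}D_k^{-1}F_{12}\rangle+O(\|F\|^3)$. Its Hessian couples only the entries $(i,j)$ and $(j,i)$ with $i\le k<j\le R$. On such a pair the eigenvalues are $1\pm\sigma_j/\sigma_i$, and all other eigenvalues are $1$. The kernel is spanned by the symmetric pairs with $\sigma_i=\sigma_j$.

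By the Eckart--Young theorem, the zero set of $\ell_k$ is the orbit of $D_k\oplus0$ under the orthogonal changes of input and output bases that fix $W^*$. The tangent space of this orbit is exactly the kernel just found. So $\ell_k$ is locally comparable to the squared distance to the orbit, and its gradient is $O(\sqrt{\ell_k})$.

Let $\mathcal J$ be the derivative of $\theta\mapsto W_{[k]}$ at $\theta^k$. It equals the derivative of $\theta\mapsto W$, because the latter has zero lower right block. Thus
\[
\mathcal J\mathcal J^\top F=\sum_lW_{l+1:L}W_{l+1:L}^\top\,F\,W_{1:l-1}^\top W_{1:l-1}.
\]
This operator multiplies each entry of $F_{11}$ by a number in $[\sigma_R^2,L]$. For $i\le k<j$, it multiplies the entries $(i,j)$ and $(j,i)$ by $\sigma_i^{2-2/L}$. In particular, $\theta\mapsto W_{[k]}$ is a submersion. So the zero set of $\psi$ is a manifold whose tangent space is the kernel of $\nabla^2\psi$.

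For $\sigma_i>\sigma_j$ we have $\sigma_i^{2-2/L}(1-\sigma_j/\sigma_i)\ge\sigma_i(\sigma_i-\sigma_j)\ge\mu$, and also $\sigma_R^2\ge\mu$. The nonzero eigenvalues of $\nabla^2\psi(\theta^k)$ therefore lie in $[\mu,L]$. Taylor expansion from the nearest zero of $\psi$ gives, on a small ball,
\begin{equation}\label{eq:PL}
\mu\psi\le\|\nabla\psi\|^2\le C\psi,\qquad \|\nabla^2\psi\|\le2L .
\end{equation}
The upper bound on $\|\nabla\psi\|$ shows that $d$ is Lipschitz.

\medskip\noindent\textbf{Part 3: Proof of (i)--(iii).}
Each monomial in an entry of $W$ contains either no entry of $\theta^\perp$ or at least two. So $\partial_{\theta^\perp}W_{[k]}=O(\|\theta^\perp\|)$, and the chain rule gives the first bound in (ii).

If $\theta^\perp=0$, then $W_l$ has rank at most $k$, and its range contains the range of the rank-$k$ projector $P_l$. Hence $\tilde B=0$. In general, therefore, $\tilde B=O(\|\theta^\perp\|)$. Near the origin we have $\nabla\phi(b)=O(\|b\|^{L-1})$, which gives the second bound in (ii). Together with \eqref{eq:tail} and Part~2, this also proves (i) on a small enough ball.

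If $Z=0$, then $W_{[k]}=A_{1:L}\oplus0$, $P_l=I_k\oplus0$ and $\tilde B=0\oplus B$. So in general $\partial_BW_{[k]}=O(\|Z\|)$, which gives the first bound in (iii). The function $\chi$ is even in $Z$, as one sees by changing the signs of all coordinates beyond the $k$th in every space. It follows that $\nabla\chi(A,B,0)=(0,\nabla\phi_{S_k}(B),0)$.

Put $s=\|Z\|+\|B\|$. Inserting $I-P_l=(0\oplus I)+O(\|Z\|)$ in \eqref{eq:tail} gives
\begin{equation}\label{eq:Btilde}
\tilde B=(0\oplus B)+O(s\|Z\|).
\end{equation}
Compare $\nabla\chi=(\partial_\theta\tilde B)^\top\nabla\phi(\tilde B)$ at $(A,B,Z)$ and at $(A,B,0)$. The first factor is bounded and changes by $O(\|Z\|)$. The second is $O(s^{L-1})$ and changes by $O(s^{L-2}\cdot s\|Z\|)$. This proves (iii).

\medskip\noindent\textbf{Part 4: Proof of (iv).}
Shrink the ball so that all points used below stay where Parts~1--3 apply. Put $\theta'=\theta-h\nabla\psi(\theta)$. By \eqref{eq:PL}, $\psi(\theta')\le(1-\frac78h\mu)\psi(\theta)$, so $d(\theta')\le(1-\frac74\gamma)d(\theta)$. Since $d$ is Lipschitz, (ii) gives the first bound in the minimum.

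For the second bound, note that (iii) implies
\begin{equation}\label{eq:moveB}
|d(A,B',Z)-d(A,B,Z)|\le C\|Z\|\,\|B'-B\| .
\end{equation}
The $Z$-part of $\theta'$ has norm at most $\|Z\|+Cd(\theta)$. Moving its $B$-part by $-h\nabla\phi_{S_k}(B)$ therefore raises $d$ by at most $C(\|Z\|+d(\theta))s^{L-1}$. The rest of the step has length $O(\|Z\|s^{L-1})$ by (iii). On a ball where $Cs^{L-1}\le\frac34\gamma$, this proves (iv). \qed

\section*{Proof of Lemma~\ref{lem:gen}}

\noindent\textbf{Part 1: Almost every solution aligns with $\mathcal M$.}
Let $S\neq0$. Along \eqref{eq:flow} we have $\dot f=\|\nabla f\|^2$ and $\frac{d}{dt}\|b\|^2=2Lf$. Let $\mathcal D$ be the set of points in a closed ball around the origin whose solutions keep $f\le0$. It is bounded, measurable and mapped into itself by the time-one map $\Phi$.

Since $f$ is linear in each layer, $\nabla f$ has zero divergence, and $\Phi$ preserves volume. So $\Phi(\mathcal D)$ and $\mathcal D$ differ by a null set, and $\int_{\mathcal D}(f\circ\Phi-f)=0$. Hence $\nabla f=0$ almost everywhere on $\mathcal D$. As $f$ is a nonconstant polynomial, $\mathcal D$ is null. Thus almost every solution reaches $f>0$.

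Divide the vector field by $x^{L-2}$. In the new time, $\hat b$ follows the gradient ascent flow of $f$ on the sphere $\{x=1\}$, and $\log x$ has derivative $f(\hat b)$. Once $f>0$, the scale $x$ grows at least exponentially. Since $L\ge3$, this means blow-up in finite original time. By (F1), it remains to show that every spherical critical point $b\notin\mathcal M$ with $f(b)>0$ has a positive Hessian eigenvalue.

At such a point $\nabla f=c_bb$ with $c_b>0$, and the spherical Hessian is the restriction of $\nabla^2f-c_bI$. The identity $b_{l+1}^\top\nabla_{l+1}f=\nabla_lf\,b_l^\top$ gives $b_{l+1}^\top b_{l+1}=b_lb_l^\top$. So $b_l=U_l\Omega U_{l-1}^\top$, where the $U_l$ have orthonormal columns and $\Omega$ is positive and diagonal. The equations for the last and first layers read
\[
SU_0=c_bU_L\Omega^{2-L},\qquad S^\top U_L=c_bU_0\Omega^{2-L}.
\]
Suppose that $\Omega$ has size at least two. Take a diagonal $\Omega'\ne0$ orthogonal to $\Omega$, and put $E_l=U_l\Omega'U_{l-1}^\top$. Then $E$ is tangent to the sphere, and $\nabla^2f[E,E]=(L-1)c_b\|E\|^2>c_b\|E\|^2$.

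Otherwise $b_l=u_lu_{l-1}^\top$, and $(u_L,u_0)$ is a singular pair of $S$ with value $c_b<\sigma$. Take a top singular pair $(u_L',u_0')$. Put $E_L=u_L'u_{L-1}^\top$, $E_1=u_1u_0'^\top$, and $E_l=0$ for the other layers. Then $E$ is tangent to the sphere, and $\nabla^2f[E,E]=\sigma\|E\|^2>c_b\|E\|^2$.

\medskip\noindent\textbf{Part 2: One step near $\mathcal M$.}
If $\pi(b)=(a_lu_lu_{l-1}^\top)_l$, define
\[
Y_l(b)=(I-u_lu_l^\top)\,b_l\,(I-u_{l-1}u_{l-1}^\top),\qquad Q(b)=\nu(b)-Y(b).
\]
The maps $Y$ and $Q$ are smooth and homogeneous of degree one, and they vanish on $\mathcal N$.

Fix $N\in\mathcal M$ and use bases whose first vectors are the $u_l$, so that $S=\sigma\oplus S'$. For a variation $E_l=\left(\begin{smallmatrix}a_l&z_l^\top\\y_l&X_l\end{smallmatrix}\right)$, the quadratic part of $f(N+E)/\sigma$ is
\[
\sum_{l<j}a_la_j+\sum_{l<L}z_{l+1}^\top y_l+\sigma^{-1}y_L^\top S'z_1 .
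\]
No $X_l$ appears, because $L\ge3$. We read off two facts about $\mathcal H_N=\nabla^2f(N)/\sigma$.
\begin{itemize}
\item It equals $L-1$ on $N$ and $1$ on $T_N\mathcal M$. Its other eigenvalues lie in $[-1,1-c]$.
\item The normal space of $\mathcal N$ at $N$ is the sum of the $X$-directions, where $\mathcal H_N=0$, and the directions $z_{l+1}=-y_l$ with $l<L$, where $\mathcal H_N=-1$.
\end{itemize}
The derivatives of $Y$ and $Q$ at $N$ are the orthogonal projections $P_Y$ and $P_Q$ onto these two summands.

\begin{lemma}\label{lem:step}
There is $c_2>0$ with the following property. Let $\rho=\rho(b)\le c_2$, $x=x(b)$ and $0\le\lambda=h\sigma x^{L-2}\le1/3$. Let either $b^+=b+h\nabla f(b)$ and $\omega=0$, or $b^+=b-h\nabla\phi_S(b)$ and $\omega=x^L\le c_2$. Then
\begin{gather*}
x(b^+)=x\big(1+\lambda+O(\lambda(\rho+\omega))\big),\qquad \|\widehat{b^+}-\hat b\|\le C\lambda\rho,\qquad \rho(b^+)\le(1-c\lambda)\rho,\\
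\|Y(b^+)-Y(b)\|+\|Q(b^+)-(1-\lambda)Q(b)\|\le C\lambda(\rho+\omega)\|\nu(b)\| .
\end{gather*}
\end{lemma}

\begin{proof}
With $q(b)=\frac12\|b_{1:L}\|_F^2$, we have $b^+=x\Gamma(\hat b)$, where
\[
\Gamma(b)=b+\frac\lambda\sigma\big(\nabla f(b)-\omega\nabla q(b)\big).
\]
By homogeneity we may take $x=1$ and treat $\lambda$ and $\omega$ as free parameters. For $N\in\mathcal M$ we have $\Gamma(N)=(1+\lambda-\lambda\omega/\sigma)N$. The first two estimates follow by smoothness.

The map $\Gamma$ preserves $\mathcal N$ near $\mathcal M$. Indeed, both gradients preserve the linear space of networks that use only the hidden directions $u_1,\dots,u_{L-1}$. Also, for $\omega=0$ the derivative of $\Gamma$ at $N$ is $I+\lambda\mathcal H_N$.

We use the following observation. Let $\mathcal S$ be $\mathcal N$ or $\mathcal M$. Suppose that a smooth map $F(\lambda,\omega,b)$ vanishes for $\lambda=0$ and for $b\in\mathcal S$, and that $\partial_bF=0$ when $\omega=0$ and $b\in\mathcal M$. Then
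\[
\|F\|\le C\lambda(\rho+\omega)\operatorname{dist}(b,\mathcal S).
\]
To see this, integrate the $b$-derivative of the smooth map $F/\lambda$ along the segment from the nearest point of $\mathcal S$ to $b$. On this segment the derivative is $O(\rho+\omega)$.

Apply the observation with $\mathcal S=\mathcal N$ to $Y\circ\Gamma-Y$ and to $Q\circ\Gamma-(1-\lambda)Q$. Their derivatives at $N$ for $\omega=0$ are $\lambda P_Y\mathcal H_N=0$ and $\lambda P_Q(\mathcal H_N+I)=0$. This gives the last estimate.

Finally, let $N$ be the point of $\mathcal M$ nearest to $\hat b$, and put $w(b)=\hat b-N$, so that $\|w\|=\rho$. At a point of $\mathcal M$, the derivative of $w$ is the projection onto $(T_N\mathcal M\oplus\mathbb RN)^\perp$, which commutes with $\mathcal H_N$. The observation with $\mathcal S=\mathcal M$ gives
\[
w(\Gamma(b))=\frac{I+\lambda\mathcal H_N}{1+\lambda}\,w(b)+O(\lambda(\rho+\omega)\rho).
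\]
The vector $w(b)$ is orthogonal to $T_N\mathcal M$, and its component along $N$ is $O(\rho^2)$. So the first term has squared norm at most $(1-c\lambda)\rho^2+C\lambda\rho^4$. For small $c_2$ this proves the third estimate.
\end{proof}

\noindent\textbf{Part 3: The limit map is a submersion.}
Divide the field \eqref{eq:flow} by $\sigma x^{L-2}$ and let $\lambda\to0$ in Lemma~\ref{lem:step}. Along a solution whose direction tends to $\mathcal M$, the distance $\rho$ decays exponentially in the new time, and
\begin{equation}\label{eq:YQ}
Y'=O(\rho\|\nu\|),\qquad Q'=-Q+O(\rho\|\nu\|).
\end{equation}
By Gronwall's inequality $\nu$ is bounded. Hence $Y$ converges and $Q\to0$. By Part~1, $(\hat b,\nu(b))$ therefore has a limit $\Pi(b(0))\in\mathcal E$ for almost every $b(0)$.

To study $\Pi$, use the coordinates $\xi=1/x(\pi(b))$, $N=\xi\pi(b)$ and $\nu$. Here $N$ lies in $\mathcal N_1=\mathcal N\cap\{x=1\}$, the vector $\nu$ is normal to $\mathcal N$ at $N$, and $b=N/\xi+\nu$. These coordinates are homogeneous of degrees $-1$, $0$ and $1$. Let $\mathcal L$ denote differentiation along $\nabla f/\sigma$. After multiplication by $\xi^{L-2}/\sigma$, the field \eqref{eq:flow} becomes
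\[
\xi'=\xi\,(\mathcal L\xi)(N+\xi\nu),\qquad N'=(\mathcal LN)(N+\xi\nu),\qquad \nu'=\xi^{-1}(\mathcal L\nu)(N+\xi\nu).
\]
The function $\mathcal L\nu$ vanishes on the invariant manifold $\mathcal N$. So this field extends smoothly across $\xi=0$.

On $\{\xi=0\}$, the variable $N$ follows the gradient ascent flow of $f/\sigma$ on $\mathcal N_1$, independently of $\nu$. If also $N\in\mathcal M$, then $\nu'=-P_Q\nu$, by letting $\xi\to0$ in \eqref{eq:YQ}. So $\{0\}\times\mathcal E$ is a manifold of equilibria. The linearization there is block triangular. Its diagonal blocks are $-1$ for $\xi$, the restriction of $\mathcal H_N-I$ to $T_N\mathcal N_1$ for $N$, and $-P_Q$ for $\nu$. By Part~2, exactly $\dim\mathcal E$ eigenvalues vanish and the others are negative.

By (F2), the limit map is defined and $C^1$ near $\{0\}\times\mathcal E$. It is the identity on this manifold, so it is a submersion nearby. Composing with the flow over a finite time shows that the domain of $\Pi$ is open and that $\Pi$ is a $C^1$ submersion on it.

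\medskip\noindent\textbf{Part 4: Induction on the rank.}
The claim is trivial for rank zero. For $S\ne0$, the compact group of orthogonal changes of bases that fix $S$ acts transitively on $\mathcal M$. Local smooth sections of this action identify $\mathcal E$ locally with the product of an open subset of $\mathcal M$ and a space of networks with one fixed deflated target. By induction, the pairs with regular $Y$ form an open set of full measure in $\mathcal E$. Under a $C^1$ submersion, preimages of open sets are open and preimages of null sets are null. The domain of $\Pi$ has full measure, so the lemma follows. \qed

\section*{Proof of Lemma~\ref{lem:plat}}

We use the $k$-splitting until Part~6, and write $S=S_k$ and $\sigma=\sigma_m$. In this proof, the subscripts $i$, $j$ and $t$ on $B$, $Z$, $Y$ and $Q$ denote time.

\medskip\noindent\textbf{Part 1: Reduction to the block $B$.}
Define
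\[
s_t=\beta+\max_{t_k\le i\le t}\|B_i\|,\qquad \Sigma_t=\sum_{t_k\le i<t}h_is_i^{L-1},\qquad e_t=\theta_{t+1}-\theta_t+h_t\big(0,\nabla\phi_S(B_t),0\big).
\]

\begin{lemma}\label{lem:red}
There are $c_1,C>0$ such that, for small $\beta$ and every $t\ge t_k$ with $\Sigma_t\le c_1$, we have $\theta_t\in\mathcal U_k$ and
\begin{equation}\label{eq:err}
\sum_{t_k\le i<t}\|e_i\|\le C\beta\Sigma_t,\qquad \|Z_t\|\le C\beta,\qquad \|\theta_t-\theta_{t_k}\|\le C\Sigma_t .
\end{equation}
If in addition step $t$ is long, then
\begin{align}
\|g_t-(0,\nabla\phi_S(B_t),0)\|&\le C\beta s_t^{L-1},\label{eq:glong}\\
v_t&\le\max_{t_k\le i\le t}\|\nabla\phi_S(B_i)\|+C\beta s_t^{L-1}\qquad\text{if }t>t_k.\label{eq:vlong}
\end{align}
\end{lemma}

\begin{proof}
Let $\|Z_{t_k}\|\le C_0\beta$. We use induction on $t$. Assume that for $t_k\le i<t$ the point $\theta_i$ lies in the concentric ball of half the radius of $\mathcal U_k$, and that $\|Z_i\|\le(C_0+1)\beta$. The constants below do not depend on $t$ or $c_1$. By Lemma~\ref{lem:land}(i) and (iii),
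\begin{equation}\label{eq:ei}
\|e_i\|\le Ch_i(d_i+\beta s_i^{L-1}).
\end{equation}
At a short step, Lemma~\ref{lem:land}(iv) and \eqref{eq:rates} give
\begin{equation}\label{eq:drec}
d_{i+1}\le(1-\gamma)d_i+C\beta h_is_i^{L-1}.
\end{equation}
Recall that $d\le1$ and that $s_i$ is nondecreasing and at least $\beta$. By \eqref{eq:K}, after at least $K/3$ consecutive short steps we therefore have
\begin{equation}\label{eq:relaxed}
d_i\le C\beta s_i^{L-1}.
\end{equation}
This bound also holds at $i=t_k$ by hypothesis, so it holds at every long step.

At a long step, \eqref{eq:ei} now gives $\|e_i\|\le C\beta h_is_i^{L-1}$. The move of $B$ by $-h_i\nabla\phi_S(B_i)$ and the move by $e_i$ both have length at most $Cc_1$, so they stay in $\mathcal U_k$ if $c_1$ is small. By \eqref{eq:moveB}, the Lipschitz property of $d$, \eqref{eq:relaxed} and $h_i\ge c$, we get $d_{i+1}\le C\beta h_is_i^{L-1}$. Hence \eqref{eq:drec} holds at all steps, with a larger constant.

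Sum \eqref{eq:drec} and use $d_{t_k}\le C\beta^L\le C\beta\Sigma_t$ for $t>t_k$. This gives $\sum_{t_k\le i<t}d_i\le C\beta\Sigma_t$. Inserting it in \eqref{eq:ei} at the short steps proves the first bound in \eqref{eq:err}. It follows that $\|Z_t\|\le(C_0+Cc_1)\beta$ and $\|\theta_t-\theta_{t_k}\|\le C\Sigma_t$. For small $c_1$ this closes the induction.

Estimate \eqref{eq:glong} follows from \eqref{eq:relaxed} and Lemma~\ref{lem:land}. If $t>t_k$ is long, the same estimate holds at all times in $[t-K/2,t]$. The earlier gradients have total weight at most $\alpha^{K/2}\le\beta^{2L}$ in $v_t^2$. This proves \eqref{eq:vlong}.
\end{proof}

\noindent\textbf{Part 2: Alignment.}
Let $b(\vartheta)$ solve \eqref{eq:flow} with $b(0)=G_k$, and let $(N_\infty,Y_\infty)=\Pi(G_k)$. Fix a small $\zeta\in(0,\sigma/2)$. From now on, constants are independent of $\zeta$ unless marked by a subscript, and $\beta$ is small in terms of $\zeta$. Choose $\vartheta_1$ before the blow-up time such that $\|b\|$ attains its maximum over $[0,\vartheta_1]$ at $\vartheta_1$, and such that at this time
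\[
x(b)\ge1/\zeta,\qquad \|\hat b-N_\infty\|+\|Y(b)-Y_\infty\|+\|Q(b)\|<\zeta .
\]
Put $\tilde h_i=h_i\beta^{L-2}$. These numbers tend to zero uniformly, by \eqref{eq:rates} and \eqref{eq:K}. With $q$ as in the proof of Lemma~\ref{lem:step},
\[
\frac{B_{i+1}}\beta=\frac{B_i}\beta+\tilde h_i\,(\nabla f-\beta^L\nabla q)\Big(\frac{B_i}\beta\Big)+O\Big(\frac{\|e_i\|}\beta\Big).
\]
As long as $\|B_i\|/\beta\le2\|b(\vartheta_1)\|$ and $\sum\tilde h_i\le\vartheta_1+1$, we have $\Sigma_t=O_\zeta(\beta)$. By \eqref{eq:err}, the last terms then sum to $O_\zeta(\beta)$. So this is an Euler scheme for \eqref{eq:flow} with vanishing mesh and vanishing total error. By the discrete Gronwall inequality, it converges uniformly to $b$ up to the first time $t_a$ with $\sum_{t_k\le i<t_a}\tilde h_i\ge\vartheta_1$. In particular, $B_{t_a}/\beta\to b(\vartheta_1)$ and $s_{t_a}\le Cx(B_{t_a})$.

\medskip\noindent\textbf{Part 3: Growth.}
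For $i\ge t_a$, write $x_i,\rho_i,Y_i,Q_i$ for the values of these maps at $B_i$. Put
\[
\lambda_i=h_i\sigma x_i^{L-2},\qquad \bar x_i=x_{t_a}+\sum_{t_a\le j<i}\lambda_jx_j .
\]
Let $t'$ be the first time after $t_a$ with $x_{t'}\ge\zeta$. We claim that $\lambda_i\le1/L$ for $t_a\le i<t'$, and that
\begin{equation}\label{eq:grow}
\Sigma_t+\rho_t+\sum_{t_a\le i<t}\lambda_i\rho_i+\Big|\frac{x_t}{\bar x_t}-1\Big|\le C\zeta\qquad(t_a\le t\le t').
\end{equation}
This holds at $t_a$. Let $t<t'$, and assume only the weaker bounds $\Sigma_i\le c_1$, $\rho_i\le c_2$ and $\frac12\le x_i/\bar x_i\le2$ for $t_a\le i\le t$. Then $s_i\le Cx_i$ and $x_i\ge\beta/(4\zeta)$. Since $\nabla f(N)=\sigma N$ on $\mathcal M$,
\begin{equation}\label{eq:gsize}
\|\nabla\phi_S(B_i)\|=\big(1+O(\rho_i+\zeta)\big)\sqrt L\,\sigma x_i^{L-1}.
\end{equation}
We may decrease $c_2$ so that, by \eqref{eq:glong}, $\|g_i\|\ge\frac12\sqrt L\sigma x_i^{L-1}$ at long steps. Then \eqref{eq:rates} gives $\lambda_i\le2^p\sigma^{1-p}/(2L)\le1/L$. At short steps the bound $\lambda_i\le1/L$ is immediate.

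Next, $\bar x_{t+1}\le3x_t\le3\zeta$, so $\Sigma_{t+1}\le\Sigma_{t_a}+C\bar x_{t+1}\le C\zeta$. Lemma~\ref{lem:red} yields
\begin{equation}\label{eq:etot}
\sum_{t_k\le i\le t}\|e_i\|\le C\zeta\beta .
\end{equation}
By Lemma~\ref{lem:step},
\begin{align}
\rho_{i+1}&\le(1-c\lambda_i)\rho_i+C\|e_i\|/x_i,\label{eq:rho}\\
|x_{i+1}-x_i-\lambda_ix_i|&\le C\lambda_ix_i(\rho_i+\zeta)+C\|e_i\| .\nonumber
\end{align}
Summing the first inequality gives $\max_{i\le t+1}\rho_i+\sum_{i\le t}\lambda_i\rho_i\le C\zeta$. Summing the second then gives $|x_{t+1}-\bar x_{t+1}|\le C\zeta\bar x_{t+1}$. So \eqref{eq:grow} holds at $t+1$ with a constant independent of $t$. For small $\zeta$ it implies the weaker bounds, and the claim follows.

Each step adds at least $c\beta^{L-1}$ to $\bar x_i$, so $t'$ is finite. Also $\zeta\le x_{t'}\le2\zeta$. By \eqref{eq:err}, for small $\zeta$ we have $\|g_t\|\le\varepsilon$ and $\|W(t)-W(t_k)\|_F\le C\zeta\le\kappa/2$ on $[t_k,t']$.

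\medskip\noindent\textbf{Part 4: The small weights survive.}
By \eqref{eq:grow} and $\bar x_{t'}\le3\zeta$, we have $\sum_{t_a\le i<t'}\lambda_i(\rho_i+x_i^L)\le C\zeta$. Lemma~\ref{lem:step}, \eqref{eq:etot} and Gronwall's inequality give $\|Y_i\|+\|Q_i\|\le C\beta$ on $[t_a,t']$. Summing the increments of $Y_i$ and $\hat B_i$ then gives
\begin{equation}\label{eq:near}
\|\hat B_{t'}-N_\infty\|+\|Y_{t'}/\beta-Y_\infty\|\le C\zeta .
\end{equation}
For small $\zeta$, \eqref{eq:grow} also implies
\begin{equation}\label{eq:log}
\tfrac12\lambda_i\le\log(\bar x_{i+1}/\bar x_i)\le1.1\lambda_i .
\end{equation}
Let $t_b$ be the first time with $\bar x_{t_b}\ge\sqrt\beta$. On $[t_b,t')$ we have $\sum\lambda_i\to\infty$ and $\sum\|e_i\|/x_i=O(\sqrt\beta)$. So \eqref{eq:rho} gives $\rho_{t'}\to0$.

We now bound $\sigma_{m+1}(W)$, which equals $\sigma_2(\tilde B_{1:L})$ by \eqref{eq:tail}. On $[t_k,t_a]$ we have $\tilde B=O_\zeta(\beta)$, so it is $O_\zeta(\beta^L)$. On $[t_a,t']$, \eqref{eq:Btilde} gives $\tilde B=(0\oplus\pi(B_t))+O(\beta)$. Each layer of $\tilde B$ thus has first singular value $O(x_t)$ and second singular value $O(\beta)$. Moreover $\|\tilde B_{1:L}\|\ge x_t^L/2$, because $\rho_t+\beta/x_t\le C\zeta$. By (F3) with $j=2$, $\sigma_2(\tilde B_{1:L})=O(\beta^L)$.

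\medskip\noindent\textbf{Part 5: Counting iterations.}
Since $\bar x_{i+1}\le3x_i$,
\begin{equation}\label{eq:sumh}
\sum_{t_k\le i<t'}h_i\le(\vartheta_1+1)\beta^{2-L}+C\sum_{t_a\le i<t'}\frac{\bar x_{i+1}-\bar x_i}{\bar x_{i+1}^{L-1}}=O(\beta^{2-L}).
\end{equation}
Call a long step $t\in[t_a,t')$ \emph{active} if $\sqrt L\sigma x_t^{L-1}\ge\varepsilon_*$. Before $t_a$ we have $\nabla\phi_S(B_i)=O_\zeta(\beta^{L-1})=o(\varepsilon_*)$. For $t_a\le i\le t$ we have $x_i\le(1+C\zeta)x_t$. So \eqref{eq:vlong} and \eqref{eq:gsize} give $v_t\le2\sqrt L\sigma x_t^{L-1}$ at active steps, and $v_t\le2\varepsilon_*$ at the other long steps in $(t_k,t')$.

Those other steps have $h_t\ge H/3$. By \eqref{eq:sumh}, there are $O(\log^p(1/\beta))=o(\Lambda)$ of them. An active step has
\[
\lambda_t\ge\frac{r\sigma x_t^{L-2}}{(3\sqrt L\sigma x_t^{L-1})^p}\ge\frac{\sigma^{1-p}}{60L}\ge\frac{\sqrt\sigma}{60L}.
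\]
By \eqref{eq:log}, $\sum_{t_a\le i<t'}\lambda_i\le2\log(1/\beta)$. So there are at most $120\Lambda/\sqrt\sigma$ active steps. This proves the upper bound in \eqref{eq:len}.

For the lower bound, \eqref{eq:log} gives $\sum_{t_a\le i<t_b}\lambda_i\ge0.4\log(1/\beta)$. By the upper bound just proved, the short steps contribute $O(K\Lambda\sqrt\beta)=o(1)$ to this sum. Each long step contributes at most $1/L$. So there are at least $\Lambda/3$ long steps, and \eqref{eq:len} follows.

\medskip\noindent\textbf{Part 6: The exit state.}
Along a subsequence, $x_{t'}\to a_0\in[\zeta,2\zeta]$ and $(\hat B_{t'},Y_{t'}/\beta)\to(N',Y')$. This pair lies in $\mathcal E$, because $\rho_{t'}\to0$. By \eqref{eq:near} and the openness in Lemma~\ref{lem:gen}, $Y'$ is regular if $\zeta$ was chosen small enough.

Now change the bases, keeping the first $k$ vectors of each. In each hidden space, take the direction $u_l$ of $\pi(B_{t'})$ as the $m$th vector, and pass to a subsequence on which these bases converge. In the input and output spaces, take the singular pair of $N'$ as the $m$th vectors, with matching signs, and complete to adapted bases.

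Then $\theta_{t'}\to\theta[a_0]$. The weights attached to hidden units beyond the $m$th come only from the old $Z_{t'}$ and from $\nu(B_{t'})$, so they are $O(\beta)$. The new block $B$ agrees with $Y_{t'}$ in the middle layers. In the two end layers it agrees up to $o(\beta)$, because the end directions of $\pi(B_{t'})$ converge to those of $N'$. This proves \eqref{eq:exit} with $G_m=Y'$. \qed

\section*{Proof of Lemma~\ref{lem:drop}}

We use the $m$-splitting, and write $\sigma=\sigma_m$ and $a_*=\sigma^{1/L}$. The interval $[t',t_m)$ contains exactly one long step, at time $t_m-K$. Pass to a subsequence on which $t_m-K-t'$ is constant or tends to infinity.

\medskip\noindent\textbf{Part 1: The scalar limit.}
At $\theta[a]$, the gradient is $-a^{L-1}(\sigma-a^L)$ in the entry $(m,m)$ of each layer and zero elsewhere. Its norm is less than $\varepsilon$ for $0\le a^L\le e^{1/2}\sigma$. By \eqref{eq:rates}, the rate of a step stays bounded if its limiting gradient is nonzero, and the length of the step tends to zero otherwise. By induction on $j$ and a diagonal argument, $\theta_{t'+j}\to\theta[a_j]$ for every fixed $j$, where
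\[
a_{j+1}=a_j+\bar h_ja_j^{L-1}(\sigma-a_j^L)
\]
and $\bar h_j$ is the limiting rate. If $a_j=a_*$, this means $a_{j+1}=a_*$.

To complete this induction, we check that $a_j^L\le e^{1/2}\sigma$. For a short step, the right side has derivative at least $1-8L\bar h_j\ge0$ in $a_j$ on $[0,2^{1/L}]$, and it fixes $a_*$. So short steps move $a_j$ toward $a_*$ without crossing it. The long step starts from $a_j\le a_*$. By \eqref{eq:rates}, it raises $a_j$ by at most $a_j(\sigma-a_j^L)^{1-p}/(2L)\le a_j/(2L)$. Hence $a_0\le a_j\le(1+\frac1{2L})a_*$ for all $j$, as required. The sequence is eventually monotone and the short rates are at least $1/(16L)$, so $a_j\to a_*$.

\medskip\noindent\textbf{Part 2: The first steps.}
For a small $\varsigma>0$, let $j_*$ be the first index with $\|\theta[a_{j_*}]-\theta^m\|<\varsigma$, and put $t_*=t'+j_*$. The rates of the finitely many steps in $[t',t_*)$ stay bounded. The gradient $\nabla_{\theta^\perp}\phi$ vanishes when $\theta^\perp=0$. Therefore $\theta^\perp_t=O(\beta)$ on $[t',t_*]$.

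These steps change $B$ by only $o(\beta)$. To see this, let $J$ denote the inclusion of the coordinates beyond the $m$th. The gradient with respect to the $B$-block of layer $l$ is
\[
(W_{l+1:L}J)^\top(W-W^*)(J^\top W_{1:l-1})^\top .
\]
For $1<l<L$, both outer factors are $O(\beta)$. For $l=1$, the expression is $(W_2J)^\top\cdot W_{3:L}^\top(W-W^*)J$. Its first factor is $O(\beta)$. Its second factor tends to zero, because $L\ge3$ and $W_L^\top(W-W^*)J=0$ at every $\theta[a]$. The case $l=L$ is symmetric.

\medskip\noindent\textbf{Part 3: The remaining steps.}
Put $y=\beta+\|\theta^\perp_{t_*}\|=O(\beta)$. Consider the steps in $[t_*,t_m)$ for as long as $\theta_t\in\mathcal U_m$ and $\|\theta_t^\perp\|\le2y$. The constants $C$ below are independent of $\varsigma$, and $\beta$ is small in terms of $\varsigma$. By Lemma~\ref{lem:land}(ii) and \eqref{eq:K},
\[
\sum h_t\|\nabla\chi(\theta_t)\|\le C(H+K)y^{L-1}=o(\beta).
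\]
By Lemma~\ref{lem:land}(iv), short steps satisfy
\begin{equation}\label{eq:coarse}
d_{t+1}\le(1-\gamma)d_t+Cy^{L-1}.
\end{equation}
So $d_t\le C\varsigma$ up to the long step, if that step is still to come. There $\|g_t\|\le C\varsigma$, and \eqref{eq:rates} gives $h_t\|g_t\|\le C\varsigma^{1-p}$. By Lemma~\ref{lem:land}(i), both $h_td_t$ and $d_{t+1}$ are then at most $C\varsigma^{1-p}$. Summing \eqref{eq:coarse} before and after this step gives $\sum h_td_t\le C\varsigma^{1-p}$. Lemma~\ref{lem:land}(i) and (ii) now give
\[
\|\theta_t-\theta_{t_*}\|\le C\varsigma^{1-p},\qquad \|\theta_t^\perp-\theta_{t_*}^\perp\|\le C\varsigma^{1-p}y+o(\beta).
\]
For small $\varsigma$, the two conditions therefore persist up to $t_m$.

Fixing one such $\varsigma$ shows that on all of $[t',t_m]$ the weights are bounded, $\|g_t\|\le\varepsilon$, $\sigma_m(W(t))\ge c$ and $\|\theta_t^\perp\|\le C_2\beta$ for some $C_2$. Since $\sigma_{m+1}(W_l)\le\|\theta^\perp\|$, (F3) with $j=m+1$ gives $\sigma_{m+1}(W(t))=O(\beta^L)$.

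Now repeat the argument with arbitrarily small $\varsigma$, using $y\le(C_2+1)\beta$. Put $\bar t=t_m-\lfloor K/2\rfloor$. We obtain $\theta_t\to\theta^m$ and $B_t/\beta\to G_m$, uniformly on $[\bar t,t_m]$.

\medskip\noindent\textbf{Part 4: Reaching level $m$.}
At least $K/3$ consecutive short steps in $\mathcal U_m$ immediately precede $\bar t$. By \eqref{eq:coarse} and \eqref{eq:K}, $d_t=O(\beta^{L-1})$ on $[\bar t,t_m]$. Hence $g_t=O(\beta^{L-1})$ there, and the total movement on this interval is $o(\beta)$.

By Lemma~\ref{lem:land}(i), $W(\bar t)$ is within $O(\beta^{L-1})$ of a best rank-$m$ approximation, and this approximation tends to $D_m\oplus0$. The best approximations form an orbit of a compact group. So we can bring it to exactly $D_m\oplus0$ by changes of the input and output bases that fix $W^*$ and tend to the identity. They leave $d$ and $\|\theta^\perp\|$ unchanged, and they preserve the limits in Part~3. In the new bases, at time $\bar t$,
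\[
(W_{2:L})_{11}(W_1)_{12}+(W_{2:L})_{12}(W_1)_{22}=(W)_{12}=O(\beta^{L-1}).
\]
The second term on the left is $O(\beta^2)$, and $(W_{2:L})_{11}$ has an invertible limit. So $(W_1)_{12}=O(\beta^2)$, and symmetrically $(W_L)_{21}=O(\beta^2)$. Therefore $Z_t=O(\beta)$ on $[\bar t,t_m]$.

The second bound in Lemma~\ref{lem:land}(iv) now gives $d_{t+1}\le(1-\gamma)d_t+O(\beta^L)$ for $\bar t\le t<t_m$. By \eqref{eq:K}, $d_{t_m}=O(\beta^L)$. The run is thus at level $m$ at time $t_m$. \qed

\section*{Proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:gen}, almost every $G$ is regular for $W^*$. Fix such a $G$, and take any admissible sequence $(\beta,K)$ with $\beta\to0$. The run is at level $0$ at time $0$. Applying Lemmas~\ref{lem:plat} and~\ref{lem:drop} for $k=0,\dots,R-1$ gives a subsequence and times $t_1,\dots,t_R$ at which the run is at levels $1,\dots,R$.

By Lemma~\ref{lem:land}(i), $W(t_k)$ is within $O(\beta^L)=o(\tau)$ of a best rank-$k$ approximation $W^k$. This gives (a). The singular value bounds in the two lemmas give (b), since singular values decrease with their index. In stage $k$ we have $t_k-2K<t'<t_k$, so (c) and (d) follow from Lemma~\ref{lem:plat}.

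Every admissible sequence thus has a subsequence along which (a)--(d) eventually hold. So there is no admissible sequence of failures with $\beta\to0$, and (a)--(d) hold for all sufficiently small $\tau$. For $K=\lceil200L\Lambda/\mu\rceil$, summing (d) and using $\Lambda\le2\log(1/\tau)$ gives \eqref{eq:new}. Finally, the indicator of failure tends to zero almost surely as $\tau\to0$. By dominated convergence, so does its probability. \qed

\section*{Proof of Theorem~\ref{thm:low}}

Let $M_t=\max_l\|W_l(t)\|$, and let $T'\le T$ be the first time with $M_{T'}^L\ge\sigma_1/2$. The origin is a fixed point, so $M_t>0$ for $t\le T'$. For $t<T'$ we have $\|W(t)-W^*\|\le2$, and hence $M_{t+1}\le M_t+2h_tM_t^{L-1}$. The function $y\mapsto y^{2-L}$ is decreasing and convex, so
\[
M_{t+1}^{2-L}\ge M_t^{2-L}-2(L-2)h_t .
\]
Summing and using $M_{T'}^{2-L}\le2/\sigma_1$ gives the claim. \qed

\section*{Proof of Corollary~\ref{cor}}

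While all gradients have norm at most $\varepsilon$, the long rate of \eqref{eq:oldrule} lies in $[\frac1{8L},\frac1{4L}]$. Since $\frac1{4L}\le L^{p/2}/(2L\varepsilon^p)$, the bounds \eqref{eq:rates} hold for small $\beta$. The proofs of Lemmas~\ref{lem:plat} and~\ref{lem:drop} use the long rate only through \eqref{eq:rates}, except in deriving \eqref{eq:len}, which is needed only for (d). So (a)--(c) follow as in Theorem~\ref{thm:main}.

All rates are at least $1/(16L)$, so \eqref{eq:sumh} shows that $T\beta^{L-2}$ is bounded along a subsequence of any admissible sequence. For the smallest $T$ satisfying (a)--(c), it is therefore bounded as $\beta\to0$. Theorem~\ref{thm:low} gives the matching lower bound. \qed

\begin{thebibliography}{99}

\bibitem{Saxe} A.~M. Saxe, J.~L. McClelland, and S.~Ganguli, ``Exact solutions to the nonlinear dynamics of learning in deep linear neural networks,'' in \emph{Proc. ICLR}, 2014.

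\bibitem{AroraDMF} S.~Arora, N.~Cohen, W.~Hu, and Y.~Luo, ``Implicit regularization in deep matrix factorization,'' in \emph{Proc. NeurIPS}, 2019.

\bibitem{Li} Z.~Li, Y.~Luo, and K.~Lyu, ``Towards resolving the implicit bias of gradient descent for matrix factorization: Greedy low-rank learning,'' in \emph{Proc. ICLR}, 2021.

\bibitem{Jacot} A.~Jacot, F.~Ged, B.~\c{S}im\c{s}ek, C.~Hongler, and F.~Gabriel, ``Saddle-to-saddle dynamics in deep linear networks: Small initialization training, symmetry, and sparsity,'' arXiv:2106.15933, 2021.

\bibitem{KumarA} A.~Kumar and J.~Haupt, ``Early directional convergence in deep homogeneous neural networks for small initializations,'' arXiv:2403.08121, 2024.

\bibitem{KumarB} A.~Kumar and J.~Haupt, ``Towards understanding gradient flow dynamics of homogeneous neural networks beyond the origin,'' arXiv:2502.15952, 2025.

\bibitem{Gidel} G.~Gidel, F.~Bach, and S.~Lacoste-Julien, ``Implicit regularization of discrete gradient dynamics in linear neural networks,'' in \emph{Proc. NeurIPS}, 2019.

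\bibitem{Jiang} L.~Jiang, Y.~Chen, and L.~Ding, ``Algorithmic regularization in model-free overparametrized asymmetric matrix factorization,'' \emph{SIAM J. Math. Data Sci.}, vol.~5, 2023.

\bibitem{Jin} J.~Jin, Z.~Li, K.~Lyu, S.~S. Du, and J.~D. Lee, ``Understanding incremental learning of gradient descent: A fine-grained analysis of matrix sensing,'' in \emph{Proc. ICML}, 2023.

\bibitem{Chou} H.-H. Chou, C.~Gieshoff, J.~Maly, and H.~Rauhut, ``Gradient descent for deep matrix factorization: Dynamics and implicit bias towards low rank,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~68, 101595, 2024.

\bibitem{Wang} J.~Wang and H.-H. Chou, ``Stability of low-rank implicit regularization in perturbed deep matrix factorization,'' arXiv:2605.28613, 2026.

\bibitem{AroraConv} S.~Arora, N.~Cohen, N.~Golowich, and W.~Hu, ``A convergence analysis of gradient descent for deep linear neural networks,'' in \emph{Proc. ICLR}, 2019.

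\bibitem{DuHu} S.~S. Du and W.~Hu, ``Width provably matters in optimization for deep linear neural networks,'' in \emph{Proc. ICML}, 2019.

\bibitem{Luo} M.~Luo, W.~Xu, X.~Gao, M.~Fazel, and S.~S. Du, ``Global convergence of four-layer matrix factorization under random initialization,'' arXiv:2511.09925, 2025.

\bibitem{Gusev} Y.~Gusev, E.~Golikov, and D.~Yarotsky, ``The accuracy well: Nonmonotone accuracy dynamics at vanishing initialization,'' arXiv:2610.20439, 2026.

\bibitem{Ma} J.~Ma, Y.~Huang, Y.~Chi, and Y.~Chen, ``Preconditioning benefits of spectral orthogonalization in Muon,'' arXiv:2601.13474, 2026.

\bibitem{Rhee} M.~Rhee, J.~Simon, and D.~Karkada, ``Muon learns balanced solutions in matrix factorization without slow saddle-to-saddle dynamics,'' arXiv:2606.30509, 2026.

\bibitem{Cao} J.~Cao, C.~Qian, Y.~Huang, D.~Chen, Y.~Gao, J.~Dong, D.~Guo, and X.~Qu, ``A dynamics theory of implicit regularization in deep low-rank matrix factorization,'' arXiv:2212.14150, 2022.

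\bibitem{Daneshmand} H.~Daneshmand, J.~Kohler, A.~Lucchi, and T.~Hofmann, ``Escaping saddles with stochastic gradients,'' in \emph{Proc. ICML}, 2018.

\bibitem{Staib} M.~Staib, S.~Reddi, S.~Kale, S.~Kumar, and S.~Sra, ``Escaping saddle points with adaptive gradient methods,'' in \emph{Proc. ICML}, 2019.

\bibitem{Davis} D.~Davis, D.~Drusvyatskiy, and L.~Jiang, ``Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth,'' arXiv:2409.19791, 2024.

\bibitem{Wilson} A.~C. Wilson, L.~Mackey, and A.~Wibisono, ``Accelerating rescaled gradient descent: Fast optimization of smooth functions,'' in \emph{Proc. NeurIPS}, 2019.

\bibitem{Shamir} O.~Shamir, ``Exponential convergence time of gradient descent for one-dimensional deep linear neural networks,'' in \emph{Proc. COLT}, 2019.

\bibitem{Loj} S.~{\L}ojasiewicz, ``Sur les trajectoires du gradient d'une fonction analytique,'' in \emph{Seminari di Geometria 1982--1983}. Bologna: Univ. Stud. Bologna, 1984, pp. 115--117.

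\bibitem{Bah} B.~Bah, H.~Rauhut, U.~Terstiege, and M.~Westdickenberg, ``Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers,'' \emph{Inf. Inference}, vol.~11, pp. 307--353, 2022.

\bibitem{Fenichel} N.~Fenichel, ``Geometric singular perturbation theory for ordinary differential equations,'' \emph{J. Differential Equations}, vol.~31, pp. 53--98, 1979.

\bibitem{Falconer} K.~J. Falconer, ``Differentiation of the limit mapping in a dynamical system,'' \emph{J. London Math. Soc.}, vol.~27, pp. 356--372, 1983.

\bibitem{Horn} R.~A. Horn and C.~R. Johnson, \emph{Topics in Matrix Analysis}. Cambridge Univ. Press, 1991, Sec.~3.3.

\end{thebibliography}

\end{document}
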